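# Exact min-max predictive control for finite responses of bounded variation: a quasi-polynomial-time approach

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine the complexity of constrained min-max predictive control, with quadratic cost and hypercube disturbances, for plants whose disturbance response lasts $L$ samples. The terminal weight is the Lyapunov weight times a factor in $[1,2]$. We fix the number of disturbance channels and a bound on the normalized total variation of the response. The unmodified problem is then solved exactly, for every horizon, in time $L^{O(\log L/\log\log L)}$ times a polynomial in the size of the instance. The known band algorithm is exponential in $L$. Under the exponential time hypothesis, the order of our exponent is optimal. If the size and variation of the nominal predictions are also bounded relative to the disturbance, the problem is a single quadratic program whose number of constraints is linear in the horizon and polynomial in $L$. Key words: Predictive control of linear systems, Robust control, Computational complexity, min-max.**

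## I. Introduction

Min-max predictive control selects the input sequence with the smallest worst-case cost [3], [4]. When the cost is quadratic and the disturbances lie in a hypercube, evaluating the worst case is a binary quadratic maximization, which is NP-hard in general.

Alamo, Muñoz de la Peña, Limon and Camacho [1] avoid this difficulty by replacing the Hessian with a tractable one. Their band approximation applies to every stable plant, and it is exact when the disturbance response is finite. Its cost, however, is exponential in the band width [2]. This width is proportional to the memory $L$ of the plant, measured in samples. Halving the sampling period therefore squares the exponential factor, although the physical plant is unchanged.

Other exact methods do not remove this obstacle. Minimum cuts require a sign pattern [5]. Dynamic programming is exponential in the treewidth [6], and bounded treewidth is essentially the only sparsity pattern that ensures tractability [7]. Hessians of fixed rank are tractable [8], [9], with an exponent that must grow with the rank under standard assumptions [10]. For nearly low rank, [11] gives approximations. The Hessians considered here have no prescribed signs, their treewidth can be of order $L$, and their rank grows with the horizon. Vertex rejection [12] discards irrelevant disturbances, but we know of no polynomial bound on the number that remain.

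We show that the exponential dependence on $L$ is unnecessary, and we find the correct dependence. The results concern finite responses and a terminal weight between one and two times the Lyapunov weight. They hold for a fixed number $q$ of channels and a fixed bound $\beta$ on a normalized total variation. This bound does not grow when a given continuous-time response of bounded variation is sampled faster.

1. The min-max problem can be solved exactly in time $L^{O(\log L/\log\log L)}$, up to a polynomial factor. The exponent does not depend on the horizon, the plant order, the state or the constraints.
2. Under the exponential time hypothesis (ETH), the order of this exponent is optimal, even for $q=1$ and $\beta=1200$.
3. If the size and variation of the nominal predictions are bounded relative to the disturbance, the problem is a quadratic program (QP) of polynomial size.

Guessing a coarse description of an optimum and then thresholding is an idea from approximation schemes for dense problems [13], [14]. Stable dense instances of max-cut are solved exactly in [15]. We assume no stability or uniqueness of the optimum. The new ingredient is a refinement on shrinking time windows, which recovers each piece of a worst-case disturbance without examining the whole horizon.

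Section II states the problem. Sections III and IV give the structure of the max function and the algorithm that evaluates it. Section V treats the controller and the lower bound, and Section VI treats infinite responses. Conclusions follow, and the longer proofs are in the appendix.

## II. Min-max MPC with a finite disturbance response

Consider the system

$$x_{t+1}=Ax_t+Bu_t+Dw_t,\qquad w_t\in\mathbb R^q,\quad \|w_t\|_\infty\le\varepsilon .$$

As in [1], $u_t=Kx_t+v_t$, the matrix $A_K=A+BK$ is stable, and $v_t=0$ for $t\ge N_c$, where $N_c\le N$. Given $Q\ge0$ and $R>0$, the cost is

$$V_N(x,\mathbf v,\mathbf w)=\sum_{t=0}^{N-1}\big(x_t^\top Qx_t+u_t^\top Ru_t\big)+x_N^\top Px_N .$$

Polyhedral state, input and terminal constraints must hold for every disturbance. Maximizing each row over the hypercube turns them into linear constraints on $(x,\mathbf v)$. The problem $P_N(x)$ is

$$\min_{\mathbf v}\ V_N^*(x,\mathbf v)\quad\text{s.t.}\quad G_xx+G_v\mathbf v\le d,\qquad V_N^*(x,\mathbf v)=\max_{\|\mathbf w\|_\infty\le\varepsilon}V_N(x,\mathbf v,\mathbf w).$$

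All data are rational and running times count bit operations. The *size* of an instance is $N$ plus its encoding length. We write $|\cdot|$ for the Euclidean norm.

Define the weighted output $z_t=(Q^{1/2}x_t,R^{1/2}u_t)$, and continue the predictions with $w_t=0$ for $t\ge N$. Then

$$z_t=\bar z_t(x,\mathbf v)+\sum_{j,a}g^a_{t-1-j}\,w_{j,a}.$$

Here $\bar z$ is the nominal prediction and $g^a$ is the impulse response of channel $a$, with $g^a_t=0$ for $t<0$. Put

$$\Gamma=\max_a\sum_{t\in\mathbb Z}|g^a_t-g^a_{t-1}|,\qquad E=\min_a\sum_t|g^a_t|^2 .$$

The assumptions are:

- **A1**: $P=\theta P_\infty$, where $1\le\theta\le2$ and $P_\infty-A_K^\top P_\infty A_K=Q+K^\top RK$.
- **A2**: $g^a_t=0$ for $t\ge L$, and $E>0$.
- **A3**: $L\Gamma^2\le\beta E$, where $\beta$ is an integer.

Only the response to the disturbance has to be finite.

To interpret A3, take nonzero continuous-time responses $\hat g^a$ of bounded variation, supported on $[0,T]$. Let $\Delta=T/L$ and $g^a_t=\int_{t\Delta}^{(t+1)\Delta}\hat g^a$. Then $\Gamma\le\Delta\max_a\mathrm{TV}(\hat g^a)$ and $E/\Delta\to\min_a\|\hat g^a\|_{L^2}^2$. Hence one value of $\beta$ serves for all large $L$. Jumps and dead times are allowed.

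## III. Structure of the max function

By A1, $V_N=\sum_{t\ge0}\theta_t|z_t|^2$, where $\theta_t=1$ for $t<N$ and $\theta_t=\theta$ otherwise. Setting $\mathbf w=\varepsilon s$ gives

$$V_N=V_N(x,\mathbf v,0)+\varepsilon^2E\,f(s),\qquad f(s)=s^\top Ms+2c^\top s, \tag{1}$$

$$M_{(j,a),(k,b)}=\frac1E\sum_t\theta_t\langle g^a_{t-1-j},g^b_{t-1-k}\rangle,\qquad c_{j,a}=\frac1{\varepsilon E}\sum_t\theta_t\langle g^a_{t-1-j},\bar z_t\rangle .$$

A symmetric matrix indexed by pairs (time, channel) will be called *$(L,\beta)$-regular* if:

1. $M_{(j,a),(k,b)}=0$ whenever $|j-k|\ge L$.
2. $M_{ii}\ge1$ and $|M_{ii'}|\le\beta$ for all $i,i'$.
3. $|M_{(j+1,a),i}-M_{(j,a),i}|\le\beta/L$ whenever both entries exist.

Such a matrix need not be Toeplitz or semidefinite.

*Property 1:* Under A1–A3, the matrix in (1) is $(L,\beta)$-regular.

*Proof:* The band structure and $M_{ii}\ge1$ are immediate. Each response starts and ends at zero, so $|g^a_t|\le\Gamma/2$. Hence the entries are at most $L\Gamma^2/(2E)$ in modulus, and the differences in condition 3 are at most $\Gamma^2/E$. ■

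For regular $M$, the function $f$ is strictly convex in each coordinate. Its maximizers over the unit hypercube are therefore sign vectors.

Divide the horizon into *blocks* $[pL,(p+1)L)$, the last of which may be shorter. Let $s^p$ be the restriction of $s$ to block $p$, extended by zero. Only neighboring blocks interact, so

$$f(s)=\sum_p f_p(s^{p-1},s^p),\qquad f_p(\sigma',\sigma)=\sigma^\top M\sigma+2\sigma'^\top M\sigma+2c^\top\sigma . \tag{2}$$

Suppose that a list of sign patterns is given for each block, and that the lists contain the blocks of some maximizer. Then (2) reduces the maximization to a longest path problem. Complete lists have $2^{qL}$ members. The following lemma allows us to shorten them.

*Lemma 1:* Let $M$ be $(L,\beta)$-regular and let $s^*$ maximize $f$. Define the field $\phi^*=Ms^*+c$ and the margins $m_i=s_i^*\phi_i^*$. Then:

1. $m_i\ge1$ for every $i$.
2. Suppose that $S$ lies in one channel, that its times differ by at most $L/(2\beta)$, and that $s^*$ is constant on $S$. Then $\sum_{i\in S}m_i\ge|S|^2/2$.
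3. For $t\ge0$, each block has at most $8q\beta t$ indices with $m_i\le t$.

*Proof:* Reversing the signs on a set $S$ cannot increase $f$. This gives

$$\sum_{i\in S}m_i\ \ge\ \sum_{i,i'\in S}M_{ii'}s_i^*s_{i'}^* .$$

Singletons give the first claim. In the second claim, regularity gives $M_{ii'}\ge1/2$ on $S\times S$.

For the third claim, split each channel of the block into at most $2\beta$ intervals of at most $\lfloor L/(2\beta)\rfloor+1$ times. Split each interval according to the sign of $s^*$. This yields at most $4q\beta$ classes. By the second claim, each class has at most $2t$ indices with margin at most $t$. ■

## IV. Exact evaluation of the max function

Fix a maximizer $s^*$. A vector $y$ supported on block $p$ is an *$e$-sketch* of that block if

$$\|M(s^{*p}-y)\|_\infty\le e .$$

The zero vector is a $q\beta L$-sketch of every block. Blocks outside the horizon are empty, and zero is an exact sketch of them.

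*Lemma 2:* Let $M$ be $(L,\beta)$-regular. Given vectors $y^{p-1},y^p,y^{p+1}$, a rational $e>0$ and an integer $h\ge1$, one can list at most $(5qh^2)^{qh}$ vectors, each computable in time polynomial in $h$ and the data, with the following property. If the given vectors are $e$-sketches of their blocks, then some listed vector is a $(72q\beta^2e/h)$-sketch of block $p$.

*Proof:* On block $p$, define

$$s=\operatorname{sign}\big(c+M(y^{p-1}+y^p+y^{p+1})\big), \tag{3}$$

with $\operatorname{sign}0=1$, and put $s=0$ elsewhere. On that block, the argument of the sign differs from $\phi^*$ by at most $3e$. Thus $s_i\ne s_i^*$ implies $m_i\le3e$. By Lemma 1 there are at most $k=24q\beta e$ such indices, so $\delta=s^{*p}-s$ satisfies $\|\delta\|_1\le2k$.

Divide each channel of the block into at most $h$ cells of at most $\lceil L/h\rceil$ consecutive times. Move the sum of $\delta$ over each cell to the first index of the cell. By condition 3 of regularity, this changes $M\delta$ by at most $2k\beta/h$ in the maximum norm.

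Next, round each cell sum toward zero to a multiple of $k/(qh^2)$. There are at most $qh$ cells, so the additional change is at most $k\beta/h$. If $\hat\delta$ is the resulting vector, then $s+\hat\delta$ is a sketch of accuracy $3k\beta/h=72q\beta^2e/h$.

Each rounded sum has at most $4qh^2+1$ possible values. It suffices to list all the combinations. ■

The number of choices in Lemma 2 does not depend on $L$ or $e$. Refining a block requires sketches of its neighbors, so the window of refined blocks shrinks at each step. To slow this down, we refine the two ends of the window very accurately and then keep them fixed while the interior catches up.

*Theorem 1:* Fix $q$ and $\beta$. For every rational $(L,\beta)$-regular matrix $M$ and every rational $c$, a maximizer of $f$ can be computed deterministically in time $L^{O(\log L/\log\log L)}$ times a polynomial in the encoding length.

*Proof:* For $L<16$, use complete lists. Otherwise, put

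$$\nu=\lfloor\tfrac12\log_2\log_2L\rfloor,\qquad \bar r=\lceil\log_2(4q\beta L)/\nu\rceil .$$

We use Lemma 2 in two ways:

- A *cheap step* has $h=144q\beta^2$. It halves the error and has $O(1)$ choices.
- A *fine step* has $h=72q\beta^22^\nu=O(\sqrt{\log L})$. It divides the error by $2^\nu$ and has $\exp O(\sqrt{\log L}\,\log\log L)$ choices.

Fix a block $p$. Start with zero sketches on the blocks $p-\bar r-1,\dots,p+\bar r+1$. Perform one round for each $r=\bar r+1,\bar r,\dots,2$.

A round starts with $e$-sketches of the blocks $p-r,\dots,p+r$. First apply a fine step to the two blocks $p\pm(r-1)$, and freeze their new sketches. Then apply a cheap step simultaneously to all the blocks strictly between these two, and do so $\nu$ times.

Suppose that the right choice is made at every step. After the $i$-th repetition, the interior sketches have error at most $e2^{-i}$. This follows by induction, because the frozen sketches already have error at most $e2^{-\nu}$. The round therefore ends with $e2^{-\nu}$-sketches of the blocks $p-r+1,\dots,p+r-1$.

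After the last round we have $1/4$-sketches of the blocks $p-1,p,p+1$. Since all margins are at least one, (3) returns $s^{*p}$ exactly.

Run this procedure for all sequences of choices. There are at most $2\bar r$ fine steps and $2\bar r^2\nu$ cheap steps, and $\bar r=O(\log L/\log\log L)$. The logarithm of the number of sequences is therefore

$$O\big(\bar r\sqrt{\log L}\,\log\log L+\bar r^2\nu\big)=O\!\left(\frac{\log^2L}{\log\log L}\right).$$

All numbers involved have polynomial length. The procedure does not use $s^*$, and its outputs include $s^{*p}$. Repeat it for each block and solve the longest path problem (2). ■

## V. The exact min-max controller: complexity

The next theorem, proved in Appendix A, passes from the max function to the control input.

*Theorem 2:* Fix $q$ and $\beta$, and suppose that A1–A3 hold. Then the feasibility of $P_N(x)$ can be decided, and its exact minimizer and optimal cost computed, in time

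$$(\text{size})^{O(1)}\,L^{O(\log L/\log\log L)} .$$

The resulting control law is the standard min-max law. Its known feasibility and stability properties thus apply under their usual hypotheses. In particular, the strict terminal inequality of [1] holds when $\theta>1$ and $Q+K^\top RK>0$.

The exponent in Theorem 2 has the right order. Recall that ETH excludes algorithms of time $2^{o(n)}$ for 3-SAT on $n$ variables.

*Theorem 3:* Assume ETH. Consider the instances satisfying A1–A3 with one disturbance, one input, $N_c=1$, $\theta=1$ and $\beta=1200$. No algorithm determines the sign of the optimal input $u_0$ for all these instances in time

$$(\text{size})^{O(1)}\,L^{o(\log L/\log\log L)} .$$

The proof, in Appendix B, stores a large and irregular reference signal in the state. The following assumption excludes such signals. In it, $\bar z$ is restricted to the coordinates that the disturbance affects.

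- **A4**: For every feasible pair $(x,\mathbf v)$ under consideration and every $j\ge0$,
$$|\bar z_j|+\sum_{t=j}^{j+2L-1}|\bar z_{t+1}-\bar z_t|\le\rho\,\varepsilon L\Gamma .$$

For example, let $K=0$ and let the $n_u$ inputs be bounded by $U$. Suppose that their responses in these coordinates last at most $L$ samples and have variation at most $\Gamma_u$. Suppose also that $x$ results from admissible past inputs and disturbances. With $\eta=n_uU\Gamma_u+q\varepsilon\Gamma$, we have $|\bar z_{t+1}-\bar z_t|\le\eta$ and $|\bar z_t|\le L\eta/2$. Thus A4 holds with

$$\rho=3\big(q+n_uU\Gamma_u/(\varepsilon\Gamma)\big),$$

which stays bounded under faster sampling when $\Gamma_u/\Gamma$ does.

*Theorem 4:* Suppose that A1–A4 hold, and put $H=\lceil(3\rho+8q)\beta\rceil$. Then:

1. In each block and each channel, every worst-case disturbance changes sign at most $H$ times.
2. $P_N(x)$ is equivalent to a convex QP with $O(\lceil N/L\rceil\,4^qL^{2qH})$ additional variables and constraints. The state enters these constraints linearly, so the QP can be constructed off-line.

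This theorem is proved in Appendix C.

## VI. Modification of the functional for infinite responses

Suppose that A1 holds but the responses are infinite. Truncate them after $L$ samples. Let $\Phi$ and $\Phi_L$ be the matrices of the quadratic terms in $\mathbf w$ for the original and the truncated responses. Define

$$G=\sum_{a,t}|g^a_t|,\qquad G_L=\sum_a\sum_{t\ge L}|g^a_t| .$$

Young's convolution inequality gives $|\mathbf w^\top(\Phi-\Phi_L)\mathbf w|\le4NGG_L\varepsilon^2$. Following [1], modify the functional to

$$\tilde V_N=V_N+\mathbf w^\top(\Phi_L-\Phi)\mathbf w+4NGG_L\varepsilon^2 .$$

Its max function satisfies

$$V_N^*\le\tilde V_N^*\le V_N^*+8NGG_L\varepsilon^2,$$

which is condition C4 of [1].

Theorem 1 allows an arbitrary linear term. Hence, if the truncated responses satisfy A2 and A3, the modified problem is solved within the time bound of Theorem 2. For a fixed integrable continuous-time response of bounded variation, any fixed tolerance on $G_L/G$ is met by a fixed physical memory and a fixed $\beta$. At that tolerance, the cost of the band approach becomes quasi-polynomial in the sampling rate.

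## VII. Conclusions

Under A1–A3, with $q$ and $\beta$ fixed, exact min-max predictive control takes time $L^{O(\log L/\log\log L)}$, up to a polynomial factor. Under ETH, the order of the exponent cannot be reduced for $\beta\ge1200$. Under A4 with $\rho$ fixed, a QP of polynomial size suffices. The constants in the exponents are large, and we make no claim about practical running times. For infinite responses, the guarantee concerns the modified functional only.

## Appendix

### A. Proof of Theorem 2

Feasibility is a linear program. By (1), $V_N^*(x,\cdot)$ is the sum of $V_N(x,\cdot,0)$ and a maximum of affine functions, each of polynomial encoding length. The first term is strictly convex, because $R>0$ and the map from $\mathbf v$ to the first $N_c$ inputs is unit triangular. Thus the minimizer $\mathbf v^*$ is unique.

Introduce an epigraph variable for the maximum. The optimality conditions can be satisfied with linearly independent active constraints, at least one of which involves this variable. They then form a nonsingular rational linear system of polynomial size. Hence $\mathbf v^*$ has polynomial encoding length.

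Intersect the feasible set with a box known to contain $\mathbf v^*$, and pass to its affine hull. A convex function given by an evaluation oracle can be minimized to accuracy $\delta$ over such a polytope in oracle time polynomial in the data and $\log(1/\delta)$ [16, Theorem 4.3.13]. Property 1 and Theorem 1 supply the oracle.

The Lipschitz constant on the box and the inverse modulus of strong convexity are at most $2^{\mathrm{poly(size)}}$. A suitable $\delta=2^{-\mathrm{poly(size)}}$ therefore gives a point close enough to $\mathbf v^*$ to recover it by continued fractions. One further evaluation gives the cost. ■

### B. Proof of Theorem 3

Under ETH, one cannot decide in time $2^{o(n)}$ whether a graph on $n$ vertices has a cut of size at least $\kappa$, where $1\le\kappa\le n^2$. This follows from sparsification [17] and the linear-size reductions in [18].

Give each vertex a variable $y_\alpha\in\{0,1\}$, and add a gate variable $y_0$. Let $n$ now count all the variables, and define

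$$\Psi(y)=2\,\mathrm{cut}(y)+(1-y_0)\Big(2\kappa-1-2n\sum_{\alpha\ne0}y_\alpha\Big).$$

The maximum of $\Psi$ with $y_0=0$ is $2\kappa-1$. With $y_0=1$, it is twice the maximum cut. Hence all maximizers have the same $y_0$, and this value answers the question. Also $|\Psi|\le5n^2$, and in sign variables the pair coefficients of $\Psi$ are at most $n$ in modulus.

We split the variables into $k$ classes. The disturbance will choose the values of one class at each of $k$ stages, and it will be forced to carry all earlier values forward in progressively shorter copies.

**1) Parameters and positions.** Assume that $n$ is large. Take $k=\lceil\sqrt{n/\log n}\,\rceil$ and add isolated vertices so that $n=kb$. Each class has $b$ variables. Put

$$m=2^b,\quad J=n^2,\quad \mu_t=J^{9(k-t)}\ (1\le t\le k),\quad \mu_0=2J^7m^3\mu_1^2,$$

$$\ell=10m\mu_0,\qquad W=J^4\ell,\qquad L=6W,\qquad N=4kW .$$

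Then $\log L=\Theta(\sqrt{n\log n})$, so

$$\log^2L/\log\log L=\Theta(n). \tag{4}$$

Stage $t$ has one *selector*, assigned to slot $2t-2$. It also has a *copy* $X_{\alpha,t}$ of each variable $\alpha$ in the first $t$ classes, assigned to slot $2t-1$. There are at most $J$ objects in total. Number them $i=0,1,\dots$ in order of slot, and give object $i$ the anchor

$$p_i=2W\cdot(\text{slot of }i)+10\ell(2Ji^2+i).$$

A copy at stage $t$ consists of $\mu_t$ consecutive times starting at its anchor. A selector consists of $m-1$ *segments* of $\mu_0$ consecutive times, the $r$-th starting $10\mu_0r$ after its anchor. Thus object $i$ lies in $[p_i,p_i+\ell)$. All other times are *idle*.

The numbers $2Ji^2+i$ form a Sidon set: a positive difference determines $i-i'$ modulo $2J$, and then $i+i'$. Also $10\ell(2Ji^2+i)\le W/4$. Consequently:

- The positive differences of anchors are at least $10\ell$, and those of distinct pairs are at least $10\ell$ apart.
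- Objects in different slots are more than $W$ apart.

**2) The plant.** Take $\varepsilon=1$, $K=0$, $R=1$, $\theta=1$ and no constraints. The stage cost is $u_t^2$ plus a sum of squared scalar outputs. Shift registers in the state store past disturbances, past inputs and a reference. Only the reference register is initially nonzero.

Let $p^*$ be the single time in the last copy of the gate variable. The first three outputs are

$$\sum_{i=0}^{W-1}w_{t-1-i},\qquad w_{t-1}+\mathrm{ref}_t,\qquad w_{t-1}+u_{t-1-p^*}.$$

In this appendix $M$ is not divided by $E$. The first output contributes $b_{jj'}=(W-|j-j'|)_+$ to $M_{jj'}$. The next two contribute only to the diagonal. The reference allows us to prescribe any linear term $c$.

Every other output is a *link*, with disturbance response

$$\gamma\,\mathbf 1_{[0,h)}+\gamma'\,\mathbf 1_{[\tau-h,\tau+2h)},\qquad \tau\ge2h .$$

Its autocorrelation at lags $i\ge0$ is the sum of two parts. The first is nonnegative and supported on $i<3h$. The second equals $\gamma\gamma'h$ for $|i-\tau|\le h$ and vanishes for $|i-\tau|\ge2h$.

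Write $\bar s(X)$ for the mean of $s$ on $X$. To link $X$ with $Y$, let $\tau$ be the distance between their first times, and choose $h$ and $\gamma$ as follows:

- For two copies, $h=\ell$ and $\gamma=J^{-2}$.
- For a segment and a copy of the same stage, $h=\mu_0$ and $\gamma=(mJ)^{-1}$.

By the separation in step 1, the link has only two effects on the non-idle times. It adds nonnegative entries inside objects, and it adds to $s^\top Ms$ the term $\lambda\bar s(X)\bar s(Y)$, where $\lambda=2\gamma\gamma'h|X||Y|$. We can keep $|\gamma'|\le\gamma$ provided that

$$\frac{|\lambda|}{|X||Y|}\le\frac{2W}{J^8}\ \text{ (two copies)},\qquad \frac{|\lambda|}{|X||Y|}\le\frac{2\mu_0}{(mJ)^2}\ \text{ (segment and copy)}. \tag{5}$$

We link only objects that are at most two slots apart, so every response is shorter than $L$. There are at most $J^2$ links of the first kind and $mJ$ of the second. Under (5), their total variation is at most $8$. Hence $\Gamma\le14$ and $E\ge W$, so A3 holds with $\beta=1200$.

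For each idle $j$, choose $c_j<-\sum_{j'}|M_{jj'}|$. Every maximizer then has $s_j=-1$ at idle times. We remain free to prescribe the linear terms on the objects.

**3) Selectors.** A selector is *valid in position* $r\in\{0,\dots,m-1\}$ if its first $r$ segments are $+1$ and the others are $-1$.

Put $\chi_j=(1+s_j)/2$. Choose the linear terms so that the internal contribution of selector $t$ is, up to a constant,

$$S_t=-8\sum_{j<j'}M_{jj'}(1-\chi_j)\chi_{j'}+W\sum_j\psi_j\chi_j .$$

Here $\psi_j=-1$ on the first half of each segment and $\psi_j=1$ on the second half. Valid patterns have $S_t=0$. We claim that

$$S_t\le-W\cdot(\text{Hamming distance to the valid patterns}). \tag{6}$$

Sort $\chi$ in decreasing order, and let $2i$ be the number of entries that change. Then $\chi$ has at least $i$ inversions. Since $M_{jj'}\ge W/2$ inside an object, the first term of $S_t$ is at most $-4Wi$. If the sorted vector is at distance $i'$ from the valid patterns, the second term is at most $2Wi-Wi'$. This proves (6).

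**4) Copies.** Each copy $X_{\alpha,t}$ has a *source* $\xi_{\alpha,t}$. If $\alpha$ belongs to an earlier class, put $\xi_{\alpha,t}=\bar s(X_{\alpha,t-1})$.

If $\alpha$ belongs to class $t$, let $d_\alpha(r)\in\{\pm1\}$ encode the corresponding binary digit of $r$. Using the segments of selector $t$, put

$$\xi_{\alpha,t}=d_\alpha(0)+\sum_{r=1}^{m-1}\big(d_\alpha(r)-d_\alpha(r-1)\big)\frac{1+\bar s(\text{segment }r)}2 .$$

This equals $d_\alpha(r)$ when the selector is valid in position $r$.

Fix $t$ and omit it from the copies and sources. Let $C_{\alpha\alpha'}\le W\mu_t^2$ be the sum of $b_{jj'}$ over $X_\alpha\times X_{\alpha'}$. Add links and linear terms that complete the interaction between these copies to

$$T_t=\sum_{\alpha\ne\alpha'}\Big[\sum_{j\in X_\alpha,\,j'\in X_{\alpha'}}b_{jj'}s_js_{j'}-C_{\alpha\alpha'}\xi_\alpha\bar s(X_{\alpha'})\Big]-4nW\mu_t^2\sum_\alpha\delta_\alpha ,$$

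where the first sum is over ordered pairs and $\delta_\alpha=1-\xi_\alpha\bar s(X_\alpha)$.

These links satisfy (5). For two copies, the left side of (5) is at most $4nW/J^9$. For a segment and a copy, $|\lambda|\le5nW\mu_t^2$, so the left side is at most $50nJ^4m\mu_1$, while the right side is $4J^5m\mu_1^2$.

Suppose that all sources lie in $[-1,1]$. Then $\delta_\alpha$ is the mean of $|s_j-\xi_\alpha|$ over $X_\alpha$. The identity

$$s_js_{j'}-\xi_\alpha\bar s(X_{\alpha'})=(s_j-\xi_\alpha)s_{j'}+\xi_\alpha(s_{j'}-\xi_{\alpha'})+\xi_\alpha\big(\xi_{\alpha'}-\bar s(X_{\alpha'})\big)$$

bounds each bracket by $W\mu_t^2(\delta_\alpha+2\delta_{\alpha'})$. Therefore

$$T_t\le-nW\mu_t^2\sum_\alpha\delta_\alpha, \tag{7}$$

and $T_t=0$ when every entry of every copy equals its source.

The copies at stage $k$ are single times. Add links and linear terms that realize $\Psi$ on them. These links also satisfy (5), because $n\le2W/J^8$.

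**5) Maximizers.** With the idle times fixed, the objective $f$ equals, up to a constant,

$$\sum_t(S_t+T_t)+\Psi+I .$$

The term $I$ collects the interactions inside the copies. These have nonnegative coefficients, so we may normalize $I$ to be nonpositive, and zero when each copy is constant.

Changing one sign in selector $t$ changes $T_t$ by at most $10n^2W\mu_1^2/\mu_0<W$. By (6), replacing an invalid selector by a nearest valid pattern strictly increases $f$. Thus all selectors are valid at a maximizer, and all sources lie in $[-1,1]$.

Suppose that some entry of a copy differs from its source. At the first stage where this happens, the source is $\pm1$, so $\delta_\alpha\ge2/\mu_t$. By (7), $T_t\le-W$. This loss exceeds $10n^2$, which bounds any gain in $\Psi$.

Hence every maximizer carries the digits of the selectors unchanged to stage $k$. Every assignment can be carried in this way, with all $S_t$, $T_t$ and $I$ equal to zero. The maximizers of $f$ therefore correspond to those of $\Psi$. In particular, they share one value $\varsigma$ of $s_{p^*}$, which answers the max-cut question.

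**6) The input.** Since $N_c=1$, the cost is $2u_0^2+2u_0s_{p^*}+f(s)$, up to a constant. Near $u_0=0$, its maximum over $s$ is a constant plus $2u_0^2+2\varsigma u_0$. By convexity, the optimal input has sign $-\varsigma$.

The instance has size polynomial in $L$ and is constructed in time polynomial in $L$. By (4), the algorithm excluded in the theorem would solve max-cut in time $2^{o(n)}$. ■

### C. Proof of Theorem 4

(1) Fix a maximizer $s^*$, a channel $a$ and a block $p$. Restrict $z$ to the coordinates affected by the disturbance, and put $\zeta_t=\theta_tz_t$. The field in this channel is

$$\phi_j^*=\frac1{\varepsilon E}\sum_\tau\langle g^a_\tau,\zeta_{j+1+\tau}\rangle .$$

Summation by parts gives

$$\phi^*_{j+1}-2\phi^*_j+\phi^*_{j-1}=\frac1{\varepsilon E}\sum_{\tau=0}^{L}\langle g^a_{\tau-1}-g^a_\tau,\ \zeta_{j+\tau+1}-\zeta_{j+\tau}\rangle .$$

The disturbance part of $z$ has norm at most $q\varepsilon L\Gamma/2$ and increments at most $q\varepsilon\Gamma$. The weight $\theta_t$ has a single jump, of size at most one. Together with A4, these facts give

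$$\sum_{t=pL}^{pL+2L-1}|\zeta_{t+1}-\zeta_t|\le(3\rho+5q)\,\varepsilon L\Gamma .$$

By A3, the absolute second differences of $\phi^*$ inside the block sum to at most $(3\rho+5q)\beta$.

Consider a run of $k$ equal signs with a sign change at both ends, both inside the block. By symmetry, take the signs to be positive. If $k\le L/(2\beta)$, Lemma 1 shows that $\phi^*\ge k/2$ somewhere on the run, while $\phi^*<0$ at the two adjacent times. Hence some first difference is at least $1/2$ and a later one is at most $-1/2$. The absolute second differences on this run thus sum to at least one.

It follows that there are at most $(3\rho+5q)\beta$ such short runs. There are at most $2\beta$ longer runs. The number of sign changes is therefore at most $1+2\beta+(3\rho+5q)\beta\le H$.

(2) Let $\Sigma_p$ contain the patterns on block $p$ with at most $H$ sign changes in each channel. Then $|\Sigma_p|\le2^qL^{qH}$. Let $\bar p$ be the last block, and put $\Sigma_{-1}=\{0\}$ and $\pi_{-1}(0)=0$. Consider

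$$\min_{\mathbf v,\pi,t}\ V_N(x,\mathbf v,0)+\varepsilon^2E\,t$$

$$\text{s.t.}\quad\begin{cases}G_xx+G_v\mathbf v\le d,\\ \pi_p(\sigma)\ge\pi_{p-1}(\sigma')+f_p(\sigma',\sigma), & \sigma'\in\Sigma_{p-1},\ \sigma\in\Sigma_p,\ 0\le p\le\bar p,\\ t\ge\pi_{\bar p}(\sigma), & \sigma\in\Sigma_{\bar p}.\end{cases}$$

Since $c$ is linear in $(x,\mathbf v)$, this is a convex QP of the stated size. For a fixed feasible $\mathbf v$, the smallest admissible $t$ is the length of the longest path through the lists. By part (1), this length is $\max_sf(s)$. The QP therefore has the same optimal cost and the same optimal $\mathbf v$ as $P_N(x)$. ■
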